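# The Manhattan Dimension of Restricted Preference Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference profile is $d$-Manhattan (resp. $d$-Euclidean) if its voters and alternatives can be mapped to $\mathbb R^d$ so that every voter ranks the alternatives by $\ell_1$-distance (resp. $\ell_2$-distance). For $m$ alternatives, $m-1$ dimensions suffice under both norms. We ask how many dimensions a domain restriction saves, when the number of voters is unbounded.

First, we show that forbidding any fixed two-voter subprofile lowers the Manhattan dimension to $O(m/\log m)$, while forbidding a four-voter subprofile can leave it linear. Single-peaked and single-crossing profiles have worst-case Manhattan dimension $\Theta(m/\log m)$, but worst-case Euclidean dimension $\Theta(m)$.

Second, we prove a trichotomy for domains given by a permutation class: the Manhattan dimension is $\Theta(m)$, $\Theta(m/\log m)$, or $O(\log m)$. The Condorcet cycle, which needs $m-1$ Euclidean dimensions, needs only $\Theta(\log m)$ Manhattan dimensions.

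We also show that some $d$-Manhattan approval profiles need $2^{\Omega(\sqrt d)}$ Euclidean dimensions.

## 1 Introduction

Spatial models explain preferences by proximity, and the least dimension in which a profile can be explained measures its complexity. Bogomolnaia and Laslier [3] showed that $m-1$ Euclidean dimensions suffice for $m$ alternatives, and that the Condorcet cycle needs all of them. Chen, Nöllenburg, Simola, Villedieu, and Wallinger [5] proved the same upper bound for the Manhattan norm. It holds for every $p$-norm [5, 19].

Chen et al. also compared Manhattan preferences with the classical domain restrictions surveyed in [6]. They found single-peaked and single-crossing profiles that are not 2-Manhattan. Escoffier, Spanjaard, and Tydrichová [7] showed that at most $2^d$ alternatives are ranked last in a $d$-Manhattan profile, and they counted the orders that fit into the plane. These results show that two dimensions are too few for restricted profiles. They leave a natural question untouched:

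> Does restricting the preferences reduce the number of Manhattan dimensions needed, and by how much?

We know of no published sublinear upper bound for single-peaked profiles, single-crossing profiles, or the Condorcet cycle.

**Our contribution.** The table lists the worst-case dimension for $m$ alternatives and arbitrarily many voters.

| Profiles | Manhattan | Euclidean |
|---|---|---|
| unrestricted | $\Theta(m)$ | $m-1$ [3] |
| single-peaked | $\Theta(m/\log m)$ | $\Theta(m)$ |
| single-crossing | $\Theta(m/\log m)$ | $\Theta(m)$ |
| $k$-crossing, $1\le k\le m$ | $\Theta(m\log(2k)/\log m)$ | $\Theta(m)$ |
| Condorcet cycle | $\Theta(\log m)$ | $m-1$ [3] |

The logarithmic saving is a general phenomenon. It follows from forbidding any subprofile with two voters (Theorem 1), although not from forbidding an arbitrary subprofile with four (Theorem 6). For permutation classes, no growth rate between $\log m$ and $m/\log m$ occurs, and none between $m/\log m$ and $m$ (Theorem 4).

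The lower bounds in the table are counting arguments. The main technical work lies in two constructions. The first lets a voter use one coordinate to select about $\log m$ bits of her ranking (Lemma 1). The second uses $O(\log m)$ coordinates to *subtract* an absolute difference, although a Manhattan distance only adds them (Lemma 3).

Each construction has a consequence for approval ballots. The first shows that $\ell_1$-balls in $\mathbb R^d$ have VC dimension $\Theta(d\log d)$ (Corollary 1), which is stated as an open question in [2]. The second yields $d$-Manhattan approval profiles that need $2^{\Omega(\sqrt d)}$ Euclidean dimensions (Theorem 7). Equivalently, points versus $\ell_1$-balls in $\mathbb R^d$ have sign-rank $2^{\Omega(\sqrt d)}$. Combining Lemma 3 with the result of Chattopadhyay and Mande [4] on decision lists of equalities would give the exponent $d^{1/4}$. We reach $\sqrt d$ by constructing a harder threshold function.

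**Paper structure.** Section 2 fixes notation. Sections 3 and 4 give embeddings in sublinear and logarithmic dimension. Section 5 proves the lower bounds and the trichotomy. Section 6 turns to Euclidean preferences, and Section 7 lists open problems.

## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$. Logarithms are binary, and $\mathbf 1[\cdot]$ denotes an indicator. A *profile* consists of $m\ge2$ alternatives and finitely many voters, each with a strict linear order of the alternatives. We write $\mathrm{rk}_v(a)$ for the number of alternatives that voter $v$ prefers to $a$. The *Manhattan dimension* of a profile is the least $d$ for which it is $d$-Manhattan. The *Euclidean dimension* is defined likewise.

**Restricted profiles.** A profile *avoids* a profile $\mathcal Q$ if no deletion of voters and alternatives yields $\mathcal Q$, up to renaming. It is *single-peaked* if, for some numbering of the alternatives, every $\mathrm{rk}_v$ first decreases and then increases. It is *$k$-crossing* if the voters can be listed so that each pair of alternatives changes its order at most $k$ times along the list. *Single-crossing* means 1-crossing.

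Once the alternatives are numbered, we identify an order with the permutation $a\mapsto\mathrm{rk}_v(a)+1$. A *permutation class* $\mathcal C$ is a set of permutations that is closed under deleting an alternative and renumbering the others monotonically. Let $\mathcal C_m$ be the profile consisting of its members of length $m$. A $0/1$ matrix *avoids* a permutation $\pi$ if no submatrix has ones at all the ones of the permutation matrix of $\pi$. A permutation avoids $\pi$ if its matrix does.

**Fact 1** (Marcus and Tardos [12]). *For every permutation $\pi$ there are constants $c,C$ such that a $t\times t$ $0/1$ matrix avoiding $\pi$ has at most $ct$ ones, and there are at most $C^t$ such matrices.*

**Fact 2** (Kaiser and Klazar [10]; see [9] for the structural form). *Every permutation class $\mathcal C$ satisfies one of the following.*

1. *For all $m$, $|\mathcal C_m|$ is at least the $m$-th Fibonacci number.*
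2. *$|\mathcal C_m|$ is polynomially bounded, and there is an $r$ such that every member of $\mathcal C$ splits into at most $r$ intervals, on each of which it increases or decreases in steps of one.*

**Cost of a matrix.** The following notion lets us assemble embeddings from parts.

**Definition 1.** The *cost* $\mu(F)$ of a finite real matrix $F$ is the least $d$ such that
$$F(x,y)=\|f(x)-g(y)\|_1+\alpha(x)+\beta(y)$$
for some maps $f,g$ into $\mathbb R^d$ and some real functions $\alpha,\beta$.

Cost is subadditive. It is unchanged by transposition, by positive scaling, and by duplicating rows or columns.

**Observation 1.**

1. *If rows are voters, columns are alternatives, and every voter ranks the alternatives by increasing $F$, then the profile is $(\mu(F)+1)$-Manhattan.*
2. *For every set $S$ of columns and every real function $\gamma$, the matrix $\gamma(x)\mathbf 1[y\in S]$ has cost at most 1.*

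*Proof.* For (1), add a coordinate with the voters at $0$ and alternative $y$ at $\beta(y)-\min\beta$. The distances now equal $F$ up to a constant in each row. For (2), take $W\ge\max|\gamma|$. If $z\in\{0,1\}$ and $\theta=(W-\gamma)/2$, then
$$|Wz-\theta|=\theta+\gamma z. \tag{1}$$
∎

We will also use the identity
$$|s+t|+|s-t|=2\max\{|s|,|t|\}. \tag{2}$$

## 3 Manhattan Embeddings in Sublinear Dimension

In the embedding of [5], all alternatives but one have their own axis. We instead give an axis to each *group* of about $\log m$ alternatives, and let the groups share a pool of further coordinates. A voter decides which group each shared coordinate serves, and this choice carries about $\log m$ bits. The idea is related to Lupanov-style table lookup and to Maass's networks of superlinear VC dimension [11]. To avoid conflicts in the pool, we use the polynomial designs familiar from [13].

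**Lemma 1.** *Let $q$ be a prime, and let the columns of $F$ be partitioned into $J\le q^3$ groups. Suppose that each group has a list of at most $q$* atoms, *which are real functions on the columns that vanish outside the group. Suppose that each row of $F$ is a linear combination of at most $T$ list entries, where every coefficient is 1 unless the atom is $0/1$-valued. Then*
$$\mu(F)\le J+6T+4q^2 .$$

*Proof.* We first store the list entries in *slots*. Give the groups $j\in[J]$ distinct polynomials $g_j$ over $\mathbb F_q$ of degree at most three with constant term zero. Index the entries of each list by elements of $\mathbb F_q$. Let $\lambda=\lceil(q+3T)/q^2\rceil$. The slots are the triples $(\xi,\zeta,i)\in\mathbb F_q^2\times[\lambda]$, and entry $p$ of group $j$ is stored in all slots with $\zeta=g_j(\xi)+p$. Thus a slot stores at most one entry of each group.

Distinct entries correspond to polynomials whose graphs share at most three points. By the Cauchy–Schwarz inequality, any $t\le T$ entries together occupy at least
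$$\lambda\cdot\frac{(tq)^2}{tq+3t^2}\ge t$$
slots. By Hall's theorem, each row can assign the entries it uses to distinct slots that store them.

Each slot receives two coordinates. Let $W>0$ bound the absolute values of all atoms and coefficients. For a column $a$ in group $j(a)$, let $c(a)$ be the value at $a$ of the atom of that group stored in the slot, multiplied by $W$ if the atom is $0/1$-valued. Set $c(a)=0$ if there is no such atom. Place $a$ at
$$\bigl(Wj(a)+c(a)/2,\ \ Wj(a)-c(a)/2\bigr).$$
A row will be placed at $(Wj+\theta/2,\ Wj-\theta/2)$ for an integer $j$ and some $\theta\in[-W,W]$. By (2), its distance to $a$ in these two coordinates is
$$|c(a)-\theta|\quad\text{if }j(a)=j,\qquad 2W|j(a)-j|\quad\text{otherwise.}$$

If the row does not use the slot, take $j=\theta=0$. Otherwise let $j$ be the group of the assigned entry. Take $\theta=(W-\gamma)/2$ for a $0/1$-valued atom with coefficient $\gamma$, and $\theta=-W$ for any other atom. By (1), the distance is the desired term plus a function that is constant on every group.

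Summing over the slots gives $F$, up to a matrix whose rows are constant on every group. Removing this matrix costs at most $J$ by Observation 1(2). There are at most $q^2+q+3T$ slots, and the bound follows. ∎

### 3.1 Forbidding a Two-Voter Subprofile

**Theorem 1.** *For every two-voter profile $\mathcal Q$, all profiles with $m$ alternatives that avoid $\mathcal Q$ have Manhattan dimension $O_{\mathcal Q}(m/\log m)$. Likewise, if all voters avoid a fixed permutation $\pi$ under a common numbering of the alternatives, then the dimension is $O_\pi(m/\log m)$.*

*Proof.* The first statement reduces to the second. Number the alternatives in the order of the first voter. Let $\pi$ be a non-increasing permutation, meaning one with a descent, that contains the second order of $\mathcal Q$ written relative to its first. The first voter avoids $\pi$. So does every other voter, since otherwise she and the first voter would contain $\mathcal Q$.

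For the second statement, take $c,C$ from Fact 1 and let $m$ be large. Set
$$b=\left\lfloor\frac{\log m}{3\log(C+2)}\right\rfloor,\qquad J=\lceil m/b\rceil .$$
Cut both the alternatives and the ranks into $J$ intervals of length at most $b$. The intervals of alternatives are our groups. A voter's permutation matrix is now divided into $J^2$ cells. The $J\times J$ matrix marking its nonempty cells also avoids $\pi$, so at most $cJ$ cells are nonempty.

Consider a nonempty cell with set of alternatives $S$ and rank interval starting at $\rho$. Its contribution to $\mathrm{rk}_v$ is $(\rho-1)\mathbf 1_S+\varphi$, where $\varphi$ is supported on $S$ and takes values in $[b]$ there. The function $\varphi$ is determined by a $b\times b$ matrix that avoids $\pi$.

List all such indicators and all such functions $\varphi$ as the atoms of a group. This gives at most $2^b+C^b\le m^{1/3}$ entries. Distinct cells have disjoint sets $S$, so they use distinct entries. Apply Lemma 1 with $T=2cJ$ and a prime $q\ge m^{1/3}$ of size $O(m^{1/3})$. The rank matrix has cost $O(J+m^{2/3})=O(m/\log m)$. ∎

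Single-peaked profiles and group-separable profiles each avoid a two-voter profile [1], so Theorem 1 applies to both.

### 3.2 Single-Crossing and $k$-Crossing Profiles

Every two-voter profile is single-crossing, so we need a different decomposition here. The *variation* of a sequence $z_1,z_2,\dots$ is $\sum_i|z_{i+1}-z_i|$.

**Lemma 2.** *Let $K\ge1$ be an integer. An integer matrix with at most $m$ columns, in which every row has variation at most $Km$, has cost $O(m\log(2K)/\log m)$.*

*Proof.* Let $b=\lfloor\log m/(3\log(33K))\rfloor$. If $b=0$, the bound $\mu\le m$ from Observation 1(2) suffices. Otherwise form $J\le\lceil m/b\rceil$ groups of at most $b$ consecutive columns.

For a given row, greedily cut each group into maximal runs of variation at most $Kb$. If a run does not end its group, then this run and the step after it have variation more than $Kb$. Hence there are at most $J+m/b$ runs.

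On a run $I$, the row is a multiple of $\mathbf 1_I$ plus an integer sequence that starts at zero and has variation at most $Kb$. For each $I$ there are at most $2^b\binom{Kb+b}{b}\le(11K)^b$ such sequences. A group therefore needs at most
$$b^2\bigl(1+(11K)^b\bigr)\le(33K)^b\le m^{1/3}$$
list entries. Lemma 1 gives cost $O(m/b+m^{2/3})$. ∎

**Theorem 2.** *Every $k$-crossing profile with $m$ alternatives has Manhattan dimension $O(m\log(2k)/\log m)$.*

*Proof.* The idea is to write the rank matrix as a sum of two matrices, one with rows of small variation and one with columns of small variation.

List the voters in their $k$-crossing order. Let $s(v)$ be the total number of order changes of pairs up to voter $v$, so $s(v)\le k\binom m2$. Voters with the same value of $\lfloor s(v)/(km)\rfloor$ form an *epoch*. There are at most $m$ epochs. With $v^*$ denoting the first voter in the epoch of $v$, write
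$$\mathrm{rk}_v(a)=\mathrm{rk}_{v^*}(a)+\bigl(\mathrm{rk}_v(a)-\mathrm{rk}_{v^*}(a)\bigr).$$

Voters $v$ and $v^*$ disagree on fewer than $km$ pairs. Each row of the second summand therefore has $\ell_1$-norm at most $2km$, and so variation at most $4km$.

The first summand has one row per epoch, after duplicates are removed. Each alternative takes part in at most $k(m-1)$ order changes, so each column has variation at most $km$. Apply Lemma 2 to the second summand and to the transpose of the first. ∎

**Corollary 1.** *The $\ell_1$-balls in $\mathbb R^d$ have VC dimension $\Theta(d\log d)$.*

*Proof.* By Lemma 2, the matrix whose rows are all $0/1$ vectors of length $m$ has cost $O(m/\log m)$. As in Observation 1(1), balls then shatter $m$ points in $O(m/\log m)$ dimensions.

The upper bound is the known counting argument. The coordinates of $m$ points cut space into at most $(m+1)^d$ boxes. For centers in one box, membership of each point is a linear condition on the center and the radius. Hence shattering requires $2^m\le(m+1)^{2d+1}$. ∎

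## 4 Manhattan Embeddings in Logarithmic Dimension

The function $|x-y|$ has cost one. We now show that its negative is also cheap. We cancel it one binary digit at a time. Each step leaves a larger error on a coarser scale, and on the coarsest scale the error is constant.

**Lemma 3.** *For $x,y\in\{0,\dots,2^\ell-1\}$, the matrices $-|x-y|$ and $-\mathbf 1[x=y]$ have cost at most $4\ell$. The matrix $\mathbf 1[x=y]$ has cost at most $4\ell+2$.*

*Proof.* Let
$$\Delta_j=\lfloor x/2^j\rfloor-\lfloor y/2^j\rfloor,\qquad P_j=|\Delta_j|,\qquad E_j=\mathbf 1[\Delta_j=0].$$
We show by downward induction on $j$ that $\mu(-\alpha P_j-\beta E_j)\le4(\ell-j)$ for all reals $\alpha,\beta\ge0$. For $j=\ell$ the matrix is constant.

For $j<\ell$, let $x_j,y_j$ be the binary digits of weight $2^j$. Put $\delta=x_j-y_j$ and $\delta'=x_j+y_j-1$, so that $|\delta|+|\delta'|=1$. Define
$$A=|2\Delta_{j+1}+\delta|,\quad B=|2\Delta_{j+1}-\delta|,\quad C=|2\Delta_{j+1}+\delta'|,\quad D=|2\Delta_{j+1}-\delta'|.$$
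Each has the form $|f(x)-g(y)|$, so each has cost at most one. We have $A=P_j$ and $E_j=E_{j+1}(1-|\delta|)$. By (2),
$$A+B=4P_{j+1}+2E_{j+1}|\delta|,\qquad C+D=4P_{j+1}+2E_{j+1}|\delta'|.$$
It follows that
$$-P_j=B+C+D-8P_{j+1}-2E_{j+1},\qquad -E_j=\tfrac12(A+B)-2P_{j+1}-E_{j+1}.$$
Thus $-\alpha P_j-\beta E_j$ is a nonnegative combination of $A,B,C,D$ plus a matrix covered by the induction hypothesis.

Taking $j=0$ proves the first statement. The second follows from
$$\mathbf 1[x=y]=\tfrac12|x-y+1|+\tfrac12|x-y-1|-|x-y|. \qquad ∎$$

The *Condorcet cycle* consists of the $m$ cyclic shifts of one order.

**Theorem 3.** *The Manhattan dimension of the Condorcet cycle on $m$ alternatives lies between $\lceil\log m\rceil$ and $4\lceil\log m\rceil+2$.*

*Proof.* Every alternative is ranked last by some voter, so $2^d\ge m$ by [7, Proposition 2]. For the upper bound, number the alternatives $0,\dots,m-1$. Voter $s\in[m]$ ranks them by increasing
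$$a+m\cdot\mathbf 1[a<s]=a+\tfrac m2\bigl(1+|a-s|-|a-(s-1)|\bigr).$$
By Lemma 3, this matrix has cost at most $4\lceil\log m\rceil+1$. ∎

**Proposition 1.** *If $\mathcal C$ is a permutation class and $|\mathcal C_m|$ is polynomially bounded, then $\mathcal C_m$ has Manhattan dimension $O_{\mathcal C}(\log m)$.*

*Proof.* By Fact 2, each $\mathrm{rk}_v$ is piecewise affine with at most $r$ pieces of slope $\pm1$. Hence the rank matrix is a sum of at most $5r$ matrices of the form
$$(\gamma(v)+\varepsilon a)\,\mathbf 1[a\ge s(v)].$$
There is one for each index of a piece and each change of slope $\varepsilon\in\{-2,\dots,2\}$. A voter who does not need a term has $s(v)=m+1$.

Let $z=2a+1-2s(v)$, let $t_+=(|t|+t)/2$, and take $K>\max|\gamma(v)+\varepsilon a|$. The term equals
$$(Kz+\gamma(v)+\varepsilon a)_+-(Kz)_+ .$$
The first part has cost at most one. The second has cost $O(\log m)$ by Lemma 3. ∎

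## 5 Tightness

We use the standard bound that $H$ hyperplanes cut $\mathbb R^t$ into at most $(H+1)^t$ open regions.

**Lemma 4.**

1. *A $d$-Manhattan profile with $m$ alternatives has at most $m^{3d}$ distinct orders.*
2. *There are at most $2^{O(d(n+m)\log(n+m))}$ $d$-Manhattan profiles on $n$ given voters and $m$ given alternatives.*

*Proof.* For (1), the coordinates of the alternatives cut space into at most $(m+1)^d$ boxes. In each box, the $\binom m2$ comparisons are affine in the voter's position. This gives at most $(m+1)^d(\binom m2+1)^d\le m^{3d}$ orders.

For (2), fix the order of the $n+m$ points in every coordinate, in one of $((n+m)!)^d$ ways. The at most $nm^2$ comparisons are then linear in the $d(n+m)$ coordinates. ∎

**Theorem 4.** *Let $\mathcal C$ be a permutation class. With constants depending on $\mathcal C$, the Manhattan dimension of $\mathcal C_m$ is*

1. *$\Theta(m)$ if $\mathcal C$ contains all permutations;*
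2. *$\Theta(m/\log m)$ if $\mathcal C$ omits a permutation and $|\mathcal C_m|$ is not polynomially bounded;*
3. *$O(\log m)$ if $|\mathcal C_m|$ is polynomially bounded.*

*In particular, single-peaked profiles have worst-case Manhattan dimension $\Theta(m/\log m)$.*

*Proof.* In case (1), combine $m!\le m^{3d}$ with the upper bound of [5]. In case (2), Theorem 1 gives the upper bound, and Fact 2 and Lemma 4(1) give the lower bound. Case (3) is Proposition 1. The orders that are single-peaked on $1,\dots,m$ form a class with $2^{m-1}$ members of length $m$, which falls under case (2). ∎

The cyclic shifts form a permutation class, so the bound in case (3) is attained.

A single-crossing profile has only $O(m^2)$ distinct orders, so we must count profiles instead. We let voters rank lattice points by linear functions and break ties freely. If a function takes at most $L$ values on $m$ alternatives, then its level sets have sizes $m_i$ satisfying $m!/\prod m_i!\le L^m$. Hence the number of ways to break its ties is
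$$\prod m_i!\ \ge\ \bigl(m/(eL)\bigr)^m . \tag{3}$$

**Theorem 5.** *For $1\le k\le m$, some $k$-crossing profile with $m$ alternatives has Manhattan dimension $\Omega(m\log(2k)/\log m)$.*

*Proof.* By monotonicity, we may assume that $m=s^2$ is large and that $k\le\sqrt m$. The alternatives are the points of $[s]^2$. Let $h=\lfloor s/(12\sqrt k)\rfloor$. There are $\Theta(m/k)$ vectors $u\in[h]^2$ with coprime entries. For each of them, take $\lceil k/2\rceil$ voters who rank by increasing $\langle u,a\rangle$ and break ties arbitrarily. This gives $n=\Theta(m)$ voters.

List the voters by the slope of $u$. For $a\ne b$, the sign of $\langle u,a-b\rangle$ is monotone along the list and vanishes for at most one $u$. The pair thus changes its order at most once if $k\le2$, and at most $\lceil k/2\rceil+1\le k$ times otherwise. So all these profiles are $k$-crossing.

Each linear function takes at most $2hs\le m/(6\sqrt k)$ values. By (3), we obtain at least $(2\sqrt k)^{nm}$ profiles. The claim follows from Lemma 4(2). ∎

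Next, we show that Theorem 1 does not extend to all forbidden subprofiles.

**Theorem 6.** *There is a four-voter profile $\mathcal Q$ such that some profiles with $m$ alternatives avoid $\mathcal Q$ and have Manhattan dimension $\Omega(m)$.*

*Proof.* For each $\varepsilon\in\{-1,1\}^4$, the profile $\mathcal Q$ has three alternatives $a_\varepsilon,b_\varepsilon,c_\varepsilon$. Voter $i$ ranks them in this order if $\varepsilon_i=1$, and in the reverse order otherwise. The remaining comparisons are fixed arbitrarily.

By Pór and Wood [16], there are $m$ points in $[O(\sqrt m)]^3$ with no three on a line. These are our alternatives. Take $m$ pairwise non-parallel vectors in $[O(m^{1/3})]^3$. For each vector $u$, one voter ranks by increasing $\langle u,a\rangle$ and breaks ties arbitrarily. Each function takes $O(m^{5/6})$ values, so (3) gives $2^{\Omega(m^2\log m)}$ profiles. By Lemma 4(2), one of them has dimension $\Omega(m)$.

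Suppose, towards a contradiction, that voters with vectors $u_1,\dots,u_4$ contain $\mathcal Q$. Choose a nontrivial dependence $\sum_i\lambda_iu_i=0$, and choose $\varepsilon$ with $\varepsilon_i\lambda_i\ge0$ for all $i$. The four numbers $\lambda_i\langle u_i,b_\varepsilon-a_\varepsilon\rangle$ are nonnegative and sum to zero, so they all vanish. The same holds for $c_\varepsilon-b_\varepsilon$. At least two $\lambda_i$ are nonzero, so both differences are orthogonal to two non-parallel vectors. Hence $a_\varepsilon,b_\varepsilon,c_\varepsilon$ are collinear, a contradiction. ∎

## 6 Relations to Euclidean Preferences

### 6.1 Single-Peaked and Single-Crossing Profiles

**Proposition 2.** *Single-peaked profiles and single-crossing profiles with $m$ alternatives both have worst-case Euclidean dimension $\Theta(m)$.*

*Proof.* The upper bound is from [3]. Single-peaked voters can order the pairs $\{i,m+1-i\}$, $i\le m/2$, in all $2^{\lfloor m/2\rfloor}$ ways. The bisectors of these pairs are hyperplanes, and they create this many regions only if the dimension is at least $\lfloor m/2\rfloor$.

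For single-crossing profiles, use the construction of Theorem 5 with $k=1$. Each linear function takes at most $m/6$ values, so each voter has at least $m/3$ disjoint tied pairs. We obtain $H\ge nm/3$ comparisons that can be set independently.

In dimension $D$, these comparisons are the signs of $H$ quadratic polynomials in $t=D(n+m)$ variables. By Warren's theorem [18], if $H\ge t$ there are at most $(8eH/t)^t$ strict sign patterns. All $2^H$ patterns must occur, so $t\ge H/8$. Since $n=\Theta(m)$, we get $D=\Omega(m)$. ∎

### 6.2 Approval Profiles

In an *approval profile*, each voter names a set of alternatives. Such a profile is $d$-Manhattan (resp. $d$-Euclidean) if the alternatives can be placed in $\mathbb R^d$ so that every approved set is cut out by an $\ell_1$-ball (resp. $\ell_2$-ball); see [15] for dichotomous Euclidean preferences.

Every $d$-Manhattan approval profile is $2^d$-Euclidean, by the exponentiation trick used for boxes by Pach and Tardos [14]. Indeed, we may assume that no alternative lies on the boundary of a ball. For large $K$, the condition $\|a-v\|_1<r$ is then equivalent to
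$$\sum_{\sigma\in\{-1,1\}^d}e^{K\langle\sigma,a\rangle}\,e^{-K(\langle\sigma,v\rangle+r)}<1 .$$
This is a half-space in the $2^d$ features $e^{K\langle\sigma,a\rangle}$, and on a finite set a half-space can be replaced by a large ball.

**Theorem 7.** *For all sufficiently large $d$, some $d$-Manhattan approval profile has Euclidean dimension $2^{\Omega(\sqrt d)}$.*

By Lemma 3, Manhattan balls can evaluate any linear threshold of equality tests. Following Chattopadhyay and Mande [4], we pass from sign-rank to the coefficients of a polynomial by Forster's theorem. To construct a hard threshold function, we adapt Sherstov's technique [17] of random weights modulo a large number.

For a polynomial $p$ on Boolean variables, let $\|p\|$ be the sum of the absolute coefficients of its multilinear form in the $0/1$ basis. This norm is submultiplicative.

**Lemma 5.** *Let $h\ge1$ and $N=2^{17}h$. There is a homogeneous linear function $\Lambda$ on $\{0,1\}^{3N}$ with the following property. If a polynomial $p$ is nonnegative where $\Lambda\ge0$ and nonpositive where $\Lambda<0$, then*
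$$p(0)\le3\cdot2^{-h}\|p\| .$$

*Proof.* Let $\eta=16^{-h}$, and let $M$ be a prime in $[16^h,2\cdot16^h]$. For $h\le t\le2h$, write $\mathbb E_t$ for the average over all $z\in\{0,1\}^N$ with exactly $t$ ones.

**Claim.** *There is a function $L(z)=\sum_iw_iz_i$ with $w_i\in\{0,\dots,M-1\}$ such that, for all these $t$, both $r\in\{0,-1\}$, and every polynomial $P$,*
$$\bigl|\mathbb E_t\bigl[P\cdot M\,\mathbf 1[L\equiv r\ (\mathrm{mod}\ M)]\bigr]-\mathbb E_tP\bigr|\le\eta\|P\|. \tag{4}$$

*Proof of the claim.* It suffices to treat monomials $P=\prod_{i\in S}z_i$. Choose the $w_i$ uniformly and independently. Distinct vectors with $t$ ones are linearly independent in pairs over $\mathbb F_M$. Their values under $L$ are therefore uniform and pairwise independent modulo $M$.

The expected square of the left side of (4) is thus at most $M\binom Nt^{-2}$ times the number of such vectors whose support contains $S$. Summing over all $S$ gives at most
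$$M2^t\Big/\binom Nt\le M(2t/N)^t\le M2^{-15h}.$$
Summing over $t$ and $r$ gives at most $4(h+1)2^{-11h}\le\eta^2$. Hence some choice of weights works. ◇

For $z\in\{0,1\}^N$ and $u\in\{0,1\}^{2N}$, define
$$\Lambda(z,u)=L(z)-M\sum_iu_i .$$
Let $p$ be as in the statement, scaled so that $\|p\|=1$. The plan is to show that its averages near $\Lambda=0$ are tiny, and then to extrapolate to the origin.

*Step 1: Eliminating $u$.* Fix $j\in\{0,\dots,2h\}$ and average $p$ over all $u$ with $j$ ones. A monomial of degree $s$ in $u$ becomes $\prod_{i=0}^{s-1}\frac{j-i}{2N-i}$, which vanishes for $s>2h$. Discard the terms with $s>2h$, and call the resulting polynomial $\tilde p(z,j)$. For $r\in\{0,-1\}$, put
$$P_r(z)=\tilde p\bigl(z,(L(z)-r)/M\bigr).$$
After this substitution, each factor $\frac{j-i}{2N-i}$ has norm at most $\frac{N+1+2h}{2N-2h}\le1$. Changing $r$ changes each of the at most $2h$ factors by a constant of size at most $1/(MN)$. Hence
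$$\|P_r\|\le1,\qquad\|P_0-P_{-1}\|\le\eta,\qquad P_0(0)=p(0).$$

*Step 2: Using the signs.* Suppose that $z$ has $t\le2h$ ones and $L(z)\equiv r\pmod M$. Then $j=(L(z)-r)/M$ is an integer in $[0,t]$, and $\Lambda(z,u)=r$ for all $u$ with $j$ ones. So $P_0\ge0$ at such $z$ with $L\equiv0$, and $P_{-1}\le0$ at such $z$ with $L\equiv-1$. By (4), $\mathbb E_tP_0\ge-\eta$ and $\mathbb E_tP_{-1}\le\eta$. Consequently,
$$|\mathbb E_tP_0|\le2\eta\qquad(h\le t\le2h).$$

*Step 3: Extrapolating.* A monomial of degree $s$ in $z$ has average $\prod_{i=0}^{s-1}\frac{t-i}{N-i}$. For $s>h$, this lies in $[0,\eta]$. The monomials of $P_0$ of degree at most $h$ contribute a polynomial $Q(t)$ of degree at most $h$ with $Q(0)=p(0)$. Thus $|Q(t)|\le3\eta$ for $t=h,\dots,2h$. Lagrange interpolation gives
$$|Q(0)|\le3\eta\sum_{i=0}^h\frac{(2h)!/h!}{i!\,(h-i)!}=3\eta\binom{2h}{h}2^h\le3\cdot2^{-h}. \qquad ∎$$

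*Proof of Theorem 7.* Take $h,N,\Lambda$ from Lemma 5, and let $\ell=h+\lceil\log(3N)\rceil$. Voters $x$ and alternatives $y$ are all the $3N$-tuples of $\ell$-bit words. Voter $x$ approves $y$ if
$$\Lambda\bigl(\mathbf 1[x_1=y_1],\dots,\mathbf 1[x_{3N}=y_{3N}]\bigr)\ge0 .$$
By Lemma 3, the negative of this expression has cost at most $3N(4\ell+2)=O(h^2)$. As in Observation 1(1), the profile is $O(h^2)$-Manhattan.

Let $R$ be the *sign-rank* of the profile. This is the least rank of a real matrix that is positive at the approved pairs and negative at the others. If the profile is $D$-Euclidean, then slightly enlarging the balls and expanding the squared distances gives $R\le D+2$. It remains to show that $R\ge2^h/25$.

Forster's theorem [8] concerns any set of at least $R$ vectors in general position in $\mathbb R^R$. It provides an invertible linear map after which the normalized vectors $f$ satisfy $\mathbb E[ff^{\mathsf T}]=I/R$. Apply it to the row vectors of a slightly perturbed rank-$R$ factorization, and apply the inverse transpose to the column vectors. We obtain unit vectors $f_x,g_y$ whose inner products have the required signs and satisfy
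$$\mathbb E_{x,y}|\langle f_x,g_y\rangle|\ge\mathbb E_{x,y}\langle f_x,g_y\rangle^2=1/R .$$

Define $\kappa(w)=\mathbb E_x\langle f_x,g_{x\oplus w}\rangle$, where $\oplus$ is bitwise addition modulo two. Its Fourier coefficients are $\langle\hat f(\chi),\hat g(\chi)\rangle$. By Cauchy–Schwarz and Parseval, their absolute values sum to at most 1.

For $e\in\{0,1\}^{3N}$, let $p(e)$ be the average of $\kappa(w)$ over all $w$ such that $w_i=0$ exactly when $e_i=1$. A nontrivial character of the $i$-th word averages to $e_i-(1-e_i)/(2^\ell-1)$. Therefore
$$\|p\|\le\Bigl(1+\frac2{2^\ell-1}\Bigr)^{3N}<8 .$$
The polynomial $p$ has the signs required in Lemma 5, so $0\le p(0)\le24\cdot2^{-h}$.

Finally, the sign of $\langle f_x,g_y\rangle$ depends only on the equality pattern $e$ of $(x,y)$. For a uniformly random pair, we thus have $\mathbb E|p(e)|\ge1/R$. Moreover $|p|\le1$, and $e\ne0$ with probability at most $3N2^{-\ell}\le2^{-h}$. It follows that
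$$1/R\le p(0)+2^{-h}\le25\cdot2^{-h}.$$
Choosing $h=\Theta(\sqrt d)$ completes the proof. ∎

## 7 Conclusion

We determined, up to constant factors, the worst-case Manhattan dimension of single-peaked and $k$-crossing profiles, and the Manhattan dimension of every permutation class of superpolynomial growth. For single-peaked and single-crossing profiles, the Manhattan norm saves a logarithmic factor over the Euclidean norm. For the Condorcet cycle, the saving is exponential.

Several questions remain open. Theorems 1 and 6 do not decide whether forbidding a *three*-voter subprofile always yields sublinear dimension. For permutation classes of polynomial growth, we do not know which rates between constant and logarithmic occur. For approval profiles, our bounds $2^{\Omega(\sqrt d)}$ and $2^d$ do not match. Finally, it would be interesting to find the corresponding bounds in terms of the number of voters.
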